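# Exact minimax constants for Gaussian mixtures via a smoothed method of moments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wu and Yang estimated the mixing distribution of a $k$-component Gaussian location mixture with means in $[-M,M]$ to Wasserstein error $O(Mk^{3/2}n^{-1/(4k-2)})$. For unknown variance they obtained $O(Mk^2n^{-1/(4k)})$, with error $O(M^2kn^{-1/(2k)})$ for the variance itself. The powers of $n$ are optimal, but the prefactors were left open.

We show that the three minimax errors are asymptotic to
$$\frac{\pi\sigma}{\sqrt{2ek}}\,n^{-\frac1{4k-2}},\qquad \frac{\sigma}{\sqrt\pi}\,n^{-\frac1{4k}},\qquad \sigma^2n^{-\frac1{2k}},$$
where $\sigma$ is the noise level or its upper bound. This holds for fixed $M/\sigma$ as $k\to\infty$, however slowly, throughout the range where the earlier bounds tend to zero. The constants are attained in $O(kn)$ time. The main tool is a moment comparison theorem with an asymptotically exact constant. We also determine the dependence on $M$ up to absolute factors: it enters only through an additive term $M/\sqrt n$.

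## 1 Introduction

### 1.1 Gaussian mixture model

Let $X_1,\dots,X_n$ be independent draws from $\nu*\mathcal N(0,v)$. The mixing distribution $\nu$ is supported on $[-M,M]$ and is *$k$-atomic*, meaning that it has at most $k$ atoms. The variance is either *known*, $v=\sigma^2$, or *unknown*, $0<v\le\sigma^2$. The numbers $k,M,\sigma$ are given. No separation or minimum weight is assumed.

Fix $0<\delta\le1/5$ and put
$$\eta=\frac{\log(1/\delta)}n.$$
The *minimax error* is the infimum of all $r$ such that some estimator has loss at most $r$ with probability at least $1-\delta$, uniformly over the model. We study three such errors:

- $R_1$, for $\nu$ in the Wasserstein distance $W_1$, with known variance;
- $R_2$, for $\nu$ in $W_1$, with unknown variance;
- $R_3$, for the unknown variance, with loss $|\hat v-v|$.

For $M\ge1$, bounded $\sigma$ and $k=O(\log n/\log\log n)$, the main theorem of Wu and Yang [WY20, Theorem 1] gives
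$$R_1\lesssim Mk^{3/2}\eta^{\frac1{4k-2}},\qquad R_2\lesssim Mk^2\eta^{\frac1{4k}},\qquad R_3\lesssim M^2k\,\eta^{\frac1{2k}}.\tag{1}$$
Their lower bounds, stated for expected loss, have the same powers of $n$ and prefactors $k^{-1/2}$, $k^{-1/2}$ and $1$.

### 1.2 Why the constant matters

A factor $L$ in the error corresponds to a factor $L^{4k-2}$ in the sample size. Even bounds that match up to an absolute constant therefore leave an exponential gap in sample complexity. The leading constant of the error is what identifies the base of that exponential.

Attaining it requires a change in the estimator. For intuition, two interlaced lattices of spacing $h$ are at Wasserstein distance $h/2$, while the uniform distribution is at distance $h/4$ from both. When the data cannot distinguish the lattices, a smooth estimate is twice as good as either one. We therefore add a smoothing step to the denoised method of moments (DMM) of [WY20].

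### 1.3 Main results

Except in Theorem 4, we assume
$$k\ge2,\qquad \eta^{1/(4k)}\le c_0,\tag{2}$$
where $c_0$ is a small absolute constant. Set $\xi=k^{-1/2}+\eta^{1/(4k)}$ and
$$r_1=\frac{\pi\sigma}{\sqrt{2ek}}\,\eta^{\frac1{4k-2}},\qquad r_2=\frac\sigma{\sqrt\pi}\,\eta^{\frac1{4k}},\qquad r_3=\sigma^2\eta^{\frac1{2k}}.$$

**Theorem 1 (Upper bounds).** *Let $\kappa=1+C\big(\xi+\frac{M}{\sigma\sqrt k}\big)$. There are estimators, computable in $O(kn)$ time, for which the following hold with probability at least $1-\delta$.*

- *With known variance, $W_1(\hat\nu,\nu)\le\kappa r_1$.*
- *With unknown variance, $W_1(\hat\nu,\nu)\le\kappa r_2$ and $|\hat v-v|\le\kappa^2r_3$.*

This improves the three bounds in (1) by factors of order at least $k^2$, $k^2$ and $k$. The leading constants cannot be improved.

**Theorem 2 (Exact constants).** *Suppose that*
$$M\ge\sigma\sqrt{8k}\,\eta^{1/(4k)}.\tag{3}$$
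*Then $R_i\ge r_i/(1+C\xi)$ for $i=1,2,3$. Consequently, if $k\to\infty$ and $M=o(\sigma\sqrt k)$, then*
$$R_i=(1+o(1))\,r_i,\qquad i=1,2,3.$$

In the setting of (1), if either inequality on $\eta$ in (2) or (3) fails, all three bounds in (1) are at least of constant order.

For larger $M$ we determine the errors up to absolute factors. The factors $M$ and $M^2$ in (1) turn out to be unnecessary.

**Theorem 3 (Arbitrary range).** *Under (3), with absolute implied constants,*
$$R_1\asymp r_1+M\sqrt\eta,\qquad R_2\asymp r_2+M\sqrt\eta,\qquad R_3\asymp r_3.$$

For fixed $k,\sigma,\delta$, consistent estimation of $\nu$ is thus possible exactly when $M=o(\sqrt n)$. The first bound in (1) needs $M=o(n^{1/(4k-2)})$.

With known variance, the exact asymptotics extend to mixtures of every order. We write $k=\infty$ for the class of all distributions on $[-M,M]$.

**Theorem 4 (Higher-order mixtures).** *Fix $M$ and $\sigma$. Let $\eta\to0$ and $k\to\infty$, and put $\ell=\log(1/\eta)/\log\log(1/\eta)$. Then*
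$$R_1=(1+o(1))\begin{cases}\min\{r_1,\ \pi M/(2\ell)\},&k\le\ell,\\ \pi M/(2\ell),&\ell<k\le\infty.\end{cases}$$

### 1.4 Related work

**Finite mixtures.** Heinrich and Kahn [HK18] found the exponent $1/(4k-2)$ for fixed $k$ and a fixed compact parameter set. They used a minimum distance estimator, as we do for Theorem 3. The closest work is [WY20]. From it we take moment projection, the use of Newton interpolation, and the two pairs of hypotheses for the lower bounds. Estimating the variance by the largest removable Gaussian factor is Lindsay's idea [Lin89].

Later papers treat high dimensions [DWYZ23], an unknown common covariance [Bui26] and unequal covariances [MWR], all for fixed $k$. Fan and Li [FL23] gave a faster recovery algorithm under a moment accuracy requirement of the same form as in [WY20]. We know of no earlier determination of the leading constants in Theorem 2.

**Higher-order mixtures.** The order $\log\log n/\log n$ in Theorem 4 is due to [WY20]. See [KV17] and [RW19] for related moment comparisons, and [Kot24] for variance estimation with arbitrary bounded means.

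**Analytic tools.** Our kernel is the classical extremal kernel of Favard, Akhiezer and Krein; see [Vaa85]. We restore monotonicity by rearrangement, as in [CFG09]. Lemma 7 is a quantitative form of the standard proof of Carleman's criterion [Akh65]. It is also a finite-degree relative of the Deift–Simon inequality for Jacobi matrices [DS83, SS11].

### 1.5 Notations

The letter $C$ denotes absolute constants that may change from line to line. For a signed measure $\mu$, we write $\mu(f)=\int f\,d\mu$, $m_j(\mu)=\mu(x^j)$ and $F_\mu(x)=\mu((-\infty,x])$. Recall that
$$W_1(\nu,\nu')=\|F_\nu-F_{\nu'}\|_1=\sup_f|\nu(f)-\nu'(f)|.$$
Here and below, $\sup_f$ runs over 1-Lipschitz functions. The variable $Z$ is standard normal, and $H_j$ is the monic Hermite polynomial, so that $\mathbb EH_j(Z)^2=j!$. By scaling, **we take $\sigma=1$ from now on.**

### 1.6 Organization

Section 2 collects background and Section 3 states the comparison theorems. Section 4 proves the upper bounds and Section 5 the lower bounds. Section 6 discusses what remains open. Section 7 contains the deferred proofs.

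## 2 Preliminaries

### 2.1 Moment space and orthogonal polynomials

The vectors $(m_1,\dots,m_N)$ of distributions on $[-M,M]$ form the *moment space*, a compact convex set described by linear matrix inequalities. Every distribution on $[-M,M]$ shares its first $2k-1$ moments with a $k$-atomic distribution on $[-M,M]$, its Gauss quadrature [WY20, Section 2.1].

Suppose $\nu$ has at least $m$ support points. Let $P_0,\dots,P_m$ be its monic orthogonal polynomials and $h_j=\nu(P_j^2)$. Their zeros lie in the convex hull of the support, and $h_j>0$ for $j<m$. If $\nu$ has exactly $m$ atoms, then $P_m$ vanishes on them. The Christoffel–Darboux formula gives
$$(\operatorname{Im}z)\,h_j\sum_{i=0}^j\frac{|P_i(z)|^2}{h_i}=\operatorname{Im}\big(P_{j+1}(z)\overline{P_j(z)}\big),\qquad j<m.\tag{4}$$

### 2.2 Band-limited smoothing

A bounded function $g$ with Fourier spectrum in $[-T,T]$ extends to an entire function and satisfies Bernstein's inequalities [Boa54]:
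$$\|g'\|_\infty\le T\|g\|_\infty,\qquad|g(z)|\le\|g\|_\infty e^{T|\operatorname{Im}z|}.\tag{5}$$
Define
$$\Psi(x)=\frac12+\frac12\int_0^1\cot\frac{\pi t}2\,\sin(tx)\,dt,\qquad K=\Psi',\qquad K_T(x)=TK(Tx).$$

**Lemma 1.** *The function $K$ is even and integrable, with spectrum in $[-1,1]$. The function $E_T(x)=\Psi(Tx)-\mathbf 1\{x\ge0\}$ satisfies $\|E_T\|_1=\pi/(2T)$.*

For 1-Lipschitz $f$, put $f_T=f+f'*E_T$. Then $f_T'=f'*K_T$, so Lemma 1 and (5) give
$$\|f-f_T\|_\infty\le\frac\pi{2T},\qquad\|f_T^{(j)}\|_\infty\le CT^{j-1}\quad(j\ge1).\tag{6}$$

The kernel $K$ changes sign, so $F_\mu*K_T$ need not be a distribution function. For a distribution $\mu$ on $[-M,M]$, let $\mathsf S_T\mu$ be the distribution with quantile function
$$u\mapsto-M+\operatorname{Leb}\{x\in[-M,M]:(F_\mu*K_T)(x)<u\},\qquad0<u<1.$$

**Lemma 2.** *For distributions $\nu,\nu'$ on $[-M,M]$,*
$$W_1(\mathsf S_T\nu',\nu)\le\frac\pi{2T}+\sup_f|\nu(f_T)-\nu'(f_T)|.$$

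## 3 Optimal transport and moment comparison theorems

Consider two distributions satisfying
$$|m_j(\nu)-m_j(\nu')|\le\rho^NA^j\quad(1\le j\le N),\qquad A>0,\quad0<\rho\le\tfrac16.\tag{7}$$
Put $B=A+6M$ and $c=B\rho$.

**Proposition 1.** *Let $\nu,\nu'$ be $k$-atomic on $[-M,M]$ and satisfy (7) with $N=2k-1$. Set*
$$T=\frac N{2c(1+k^{-1/2})}.\tag{8}$$
*Then $\sup_f|\nu(f_T)-\nu'(f_T)|\le Cc/k^2$. Consequently,*
$$W_1(\nu,\nu')\le\Big(1+\frac C{\sqrt k}\Big)\frac{2\pi c}N,\qquad W_1(\nu,\mathsf S_T\nu')\le\Big(1+\frac C{\sqrt k}\Big)\frac{\pi c}N.$$

**Proposition 2.** *Let $\nu$ be $k$-atomic on $[-M,M]$ and let $\nu'$ be any distribution on $\mathbb R$. If (7) holds with $N=2k$, then $W_1(\nu,\nu')\le Cc/k$.*

For $A=M=1$, these replace the factor $k$ in [WY20, Propositions 1 and 2] by $1/k$. The next result starts from the Kolmogorov distance and isolates the effect of $M$.

**Proposition 3.** *Let $\nu,\nu'$ be $k$-atomic on $[-M,M]$ and let $0<v\le v'\le1$. Suppose that*
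$$\|F_{\nu*\mathcal N(0,v)}-F_{\nu'*\mathcal N(0,v')}\|_\infty\le\epsilon,$$
*where $\epsilon^{1/(2k)}$ is below a small absolute constant. Then*
$$v'-v\le C\epsilon^{1/k},\qquad W_1(\nu,\nu')\le C\epsilon^{1/(2k)}+8M\epsilon.$$
*If $v=v'$, then $W_1(\nu,\nu')\le Ck^{-1/2}\epsilon^{1/(2k-1)}+8M\epsilon$.*

## 4 Estimators and statistical guarantees

Define polynomials $\gamma_j$ by $e^{tx-wt^2/2}=\sum_j\gamma_j(x;w)t^j/j!$. Then $\mathbb E\gamma_j(X;v)=m_j(\nu)$, and
$$\gamma_j(x;w)=\sum_{i\ge0}\binom j{2i}(2i-1)!!\,(w'-w)^i\,\gamma_{j-2i}(x;w').\tag{9}$$
Since $(2i-1)!!\le N^i$ for $2i\le N$, every linear functional $\Lambda$ satisfies
$$|\Lambda\gamma_j(\cdot\,;w')|\le\epsilon a^j\ \ (0\le j\le N)\quad\Longrightarrow\quad|\Lambda\gamma_j(\cdot\,;w)|\le\epsilon\big(a+\sqrt{N|w-w'|}\big)^j\ \ (0\le j\le N).\tag{10}$$

Take $N=2k-1$ for known variance and $N=2k$ for unknown variance. Put
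$$A=M+(N!)^{1/(2N)},\qquad\epsilon_0=9\sqrt{N\eta}.$$
Stirling's formula and (2) give
$$A\le\sqrt{N/e}+M+C,\qquad(3\epsilon_0)^{1/N}\le(1+Ck^{-1/2})\,\eta^{1/(2N)}\le\tfrac16.\tag{11}$$
Split the sample into $b=\lceil8\log(1/\delta)\rceil$ blocks of size $\lfloor n/b\rfloor$. Let $\tilde m_j(w)$ be a median of the block averages of $\gamma_j(X_i;w)$.

**Lemma 3.** *Let $\nu$ be any distribution on $[-M,M]$ and let $v\le1$. With probability at least $1-\delta$, for all $w\ge0$ and $j\le N$,*
$$|\tilde m_j(w)-\mathbb E\gamma_j(X;w)|\le\epsilon_0\big(A+\sqrt{N|w-v|}\big)^j.$$

Sections 4.1 and 4.2 work on this event.

### 4.1 Known variance

**Algorithm 1.**

1. Minimize $\max_{j\le N}A^{-j}|m_j-\tilde m_j(1)|$ over the moment space.
2. Let $\bar\nu$ be the Gauss quadrature of a minimizer.
3. With $\rho=(2\epsilon_0)^{1/N}$ and $T$ as in (8), report $\hat\nu=\mathsf S_T\bar\nu$.

The first two steps are DMM in a weighted norm.

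*Proof of Theorem 1, known variance.* The moments of $\nu$ have objective value at most $\epsilon_0$. Hence $|m_j(\bar\nu)-m_j(\nu)|\le2\epsilon_0A^j$, which is (7). By Proposition 1 and (11),
$$W_1(\hat\nu,\nu)\le\Big(1+\frac C{\sqrt k}\Big)\frac\pi N\big(\sqrt{N/e}+7M+C\big)\eta^{1/(2N)}\le\kappa r_1.\qquad\square$$

### 4.2 Unknown variance

Put
$$\rho=(3\epsilon_0)^{1/N},\qquad\bar\tau=\frac{\rho\,(A+M+1)\sqrt{e/k}}{1-2\sqrt{2e}\,\rho}.$$
By (11), the denominator exceeds $1/5$ and $\bar\tau\le\kappa\sqrt2\,\eta^{1/(4k)}$.

**Algorithm 2.**

1. Call a multiple $w\in[0,2]$ of $\epsilon_0/N$ *feasible* if some point of the moment space satisfies $|m_j-\tilde m_j(w)|\le2\epsilon_0(A+1)^j$ for all $j\le N$.
2. Let $\bar v$ be the largest feasible value. Let $\bar\nu$ be a distribution on $[-M,M]$ with the corresponding moments.
3. Report $\hat v=\max\{\bar v-\bar\tau^2/2,\,0\}$ and $\hat\nu=\bar\nu*\mathcal N(0,\bar\tau^2/4)$.

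If no value is feasible, the output is arbitrary.

*Proof of Theorem 1, unknown variance.* Let $w$ be a grid point in $[v,v+\epsilon_0/N]$. By (9),
$$|\mathbb E\gamma_j(X;w)-m_j(\nu)|\le\sum_{i\ge1}\binom j{2i}\epsilon_0^iM^{j-2i}\le\epsilon_0(A+1)^j.$$
Together with Lemma 3, this shows that $w$ is feasible. Hence $\tau^2:=\bar v-v\ge0$.

Let $\Lambda=\bar\nu*\mathcal N(0,\bar v)-\nu*\mathcal N(0,v)$. Feasibility and Lemma 3 give
$$|\Lambda\gamma_j(\cdot\,;\bar v)|\le3\epsilon_0(A+1+\tau\sqrt N)^j.$$
Apply (10) to pass from $\bar v$ to $v$. With $\lambda=\bar\nu*\mathcal N(0,\tau^2)$, this yields
$$|m_j(\lambda)-m_j(\nu)|\le\rho^N(A+1+2\tau\sqrt N)^j,\qquad j\le N.\tag{12}$$

Let $P$ be monic of degree $k$, with zeros in $[-M,M]$ that include the atoms of $\nu$. Expansion in Hermite polynomials shows that $\mathbb EP(u+\tau Z)^2\ge k!\,\tau^{2k}$ for every $u$, as in [WY20]. Expanding $P^2$ in monomials and using (12),
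$$(k/e)^k\tau^{2k}\le\lambda(P^2)\le\rho^N(A+M+1+2\tau\sqrt N)^N.$$
Taking $N$-th roots gives $\tau\le\bar\tau$. Therefore $|\hat v-v|\le\bar\tau^2/2\le\kappa^2r_3$.

Now apply Proposition 2 to (12), with $\bar\tau$ in place of $\tau$. Its parameter $c$ is at most $6\bar\tau\sqrt{k/e}$, so $W_1(\lambda,\nu)\le C\bar\tau/\sqrt k$. Coupling the Gaussian parts of $\hat\nu$ and $\lambda$ gives
$$W_1(\hat\nu,\nu)\le\Big|\tau-\frac{\bar\tau}2\Big|\,\mathbb E|Z|+\frac{C\bar\tau}{\sqrt k}\le\Big(1+\frac C{\sqrt k}\Big)\frac{\bar\tau}{\sqrt{2\pi}}.$$
This is at most $\kappa r_2$ after enlarging the constant in $\kappa$. $\square$

**Running time.** We count arithmetic operations, as in [WY20]. A semidefinite program or quadrature of size $O(k)$, or an evaluation of $\Psi$, is charged $\mathrm{poly}(k,\log n)$. Note that (2) forces $k\le\log n$. The block power sums cost $O(kn)$.

In Algorithm 1, $F_{\bar\nu}*K_T$ has total variation at most $\|K\|_1$. Discretizing it with mesh $1/(kT)$ adds $O(1/(kT))$ to the error, which $\kappa$ absorbs. The grid has $O(k^2n^{1/6})$ points, and rearrangement amounts to sorting.

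Algorithm 2 examines $O(\sqrt{k/\eta})$ values of $w$. Each costs $O(bk^2)$ operations and one semidefinite program. Since $b\le9n\eta$ and $1/n\le\eta\le c_0^{4k}$, the total is $O(n)$.

### 4.3 Means in an arbitrary range

*Proof of the upper bounds in Theorem 3.* By the Dvoretzky–Kiefer–Wolfowitz inequality, the empirical distribution function is uniformly within $\sqrt\eta$ of the true one with probability at least $1-2\delta^2\ge1-\delta$. From a fixed countable dense subset of the model, select the first mixture within Kolmogorov distance $2\sqrt\eta$ of the empirical distribution. Then apply Proposition 3 with $\epsilon=3\sqrt\eta$. $\square$

## 5 Lower bounds

Suppose two mixtures in the model satisfy $\chi^2\le\eta/10$. By the Bretagnolle–Huber inequality, the two error probabilities of any test sum to at least $\frac12e^{-n\eta/10}=\frac12\delta^{1/10}>2\delta$. Hence the minimax error is at least half the distance between their parameters.

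We use the pairs of [WY20], with a divergence estimate accurate enough to preserve the constant.

**Lemma 4.** *Let $\mu,\mu'$ be centered distributions, each compactly supported or Gaussian of variance less than one. Suppose their first $N-1\ge2$ moments agree and their variance is at most $r^2N$, where $0<r\le1/4$. If*
$$|m_{N+i}(\mu)-m_{N+i}(\mu')|\le L\binom{N+i}i\big(r\sqrt{N+i}\big)^i\qquad(i\ge0),$$
*then $\chi^2(\mu*\mathcal N(0,1)\,\|\,\mu'*\mathcal N(0,1))\le e^{CNr}L^2/N!$.*

**Lemma 5.** *For $N=2k-1$, there are two $k$-atomic distributions on $[-1,1]$ whose first $N-1$ moments agree and whose $W_1$ distance is at least $\frac\pi N(1+C/\sqrt k)^{-1}$.*

Lemma 5 is a quantitative version of a classical fact about polynomial approximation of Lipschitz functions, also used in [WY20].

**Known variance.** Let $N=2k-1$ and $a_N=2\sqrt{N/e}\,\eta^{1/(2N)}$. We show, without assuming (3), that
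$$R_1\ge\frac1{1+C\xi}\cdot\frac\pi{2N}\min\{M,a_N\}.\tag{13}$$
Under (3) the minimum is $a_N$, and (13) gives Theorem 2 for $R_1$.

Put $\theta=e^{-C'\xi}$, with $C'$ a large absolute constant, and $a=\theta\min\{M,a_N\}$. Scale the pair of Lemma 5 to $[-a,a]$. To bound the divergence, we may subtract the common mean. Both supports then lie in an interval of length $2a$ inside $[-2a,2a]$.

Interpolating $x^{N+i}$ at the $N$ Chebyshev nodes of this interval leaves an error of at most $2(a/2)^N\binom{N+i}i(2a)^i$. So Lemma 4 applies with $L=4(a/2)^N$ and $r=2a/\sqrt N\le4\eta^{1/(4k)}$. Since $(a_N/2)^{2N}\le N!\,\eta$,
$$\chi^2\le16e^{CNr}\theta^{2N}\eta\le\eta/10.$$
This proves (13).

**Unknown variance.** Let $N=2k$, and let $Y$ follow the $k$-point Gauss quadrature of $\mathcal N(0,1)$. Its atoms are the zeros of $H_k$, which lie in $[-2\sqrt k,2\sqrt k]$. Put $s'=2\theta\eta^{1/(2k)}$ and $s=s'/(1+s')$. Compare
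$$(\nu,v)=\big(\operatorname{Law}(\sqrt s\,Y),\,1-s\big)\qquad\text{with}\qquad(\delta_0,1).$$
Both belong to the model by (3). After dividing the observations by $\sqrt{1-s}$, these are unit-variance mixtures with latent variables $\sqrt{s'}\,Y$ and $\sqrt{s'}\,Z$.

Interpolate $x^{N+i}$ at the doubled zeros of $H_k$. The remainder formula gives
$$|\mathbb EZ^{N+i}-\mathbb EY^{N+i}|\le\binom{N+i}i\,\mathbb E\big[\max\{|Z|,2\sqrt k\}^iH_k(Z)^2\big]\le2\,k!\binom{N+i}i(2\sqrt{k+i})^i.$$
The last step uses Cauchy–Schwarz and the Hermite recurrence. By the latter, multiplication by $x$ has norm at most $2\sqrt d$ on polynomials of degree below $d$ in $L^2(\mathcal N(0,1))$.

So Lemma 4 applies with $L=2\,k!\,s'^k$ and $r=2\sqrt{s'}$. Since $\binom{2k}k\ge4^k/(2k+1)$,
$$\chi^2\le4(2k+1)e^{CNr}\theta^{2k}\eta\le\eta/10.$$
Thus $R_3\ge s/2$ and $R_2\ge\frac12\sqrt s\,\mathbb E|Y|$, where $s\ge2\eta^{1/(2k)}/(1+C\xi)$.

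To estimate $\mathbb E|Y|$, apply the same interpolation to $f_T$ with $f(x)=|x|$ and $T=\sqrt k$. By (6),
$$\big|\mathbb E|Y|-\mathbb E|Z|\big|\le\frac\pi T+CT^{2k-1}\frac{k!}{(2k)!}\le\frac C{\sqrt k}.$$
Also $\mathbb E|Y|>0$ for every $k\ge2$. Hence $\mathbb E|Y|\ge\sqrt{2/\pi}\,/(1+C/\sqrt k)$, which completes the proof of Theorem 2. $\square$

**The range term.** Place weights $(\frac12,\frac12)$ or $(\frac12-t,\frac12+t)$ on $(-M,M)$, with $t=\sqrt{\eta/40}$. The $W_1$ distance is $2Mt$, and data processing gives $\chi^2\le4t^2=\eta/10$. So $R_2\ge R_1\ge M\sqrt{\eta/40}$. With Theorem 2, this completes the proof of Theorem 3. $\square$

## 6 Extensions and discussions

For fixed $M/\sigma$ and under (3), Theorems 1 and 2 differ by a factor $1+O(k^{-1/2})$, uniformly in $n$ and $\delta$. They do not give the exact constant for a fixed $k$.

When $M/\sigma$ is of order $\sqrt k$ or more, we determine the errors only up to absolute factors. We claim no running time for the estimator of Section 4.3.

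The estimators that attain the exact constants are not $k$-atomic. With known variance, Proposition 1 shows that the $k$-atomic estimate $\bar\nu$ loses at most a factor $2+o(1)$. We do not know whether some $k$-atomic estimator avoids this loss.

## 7 Proofs

### 7.1 Proofs for Section 2

*Proof of Lemma 1.* We have $K(x)=\frac12\int_0^1t\cot(\pi t/2)\cos(tx)\,dt$. The function $t\cot(\pi t/2)$ is smooth on $[0,1]$ and vanishes at $1$. Two integrations by parts give $K(x)=O(x^{-2})$.

For $x>0$, integrate $e^{itx}\cot(\pi t/2)$ around the half-strip $0<\operatorname{Re}t<1$, $\operatorname{Im}t>0$, indented at $0$. Taking imaginary parts gives
$$1-\Psi(x)=\frac{\sin x}2\int_0^\infty e^{-sx}\tanh\frac{\pi s}2\,ds.$$
Since $\int_0^\infty|\sin x|e^{-sx}dx=\coth(\pi s/2)/(1+s^2)$, we obtain $\int_0^\infty|1-\Psi|=\pi/4$. Symmetry and scaling finish the proof. $\square$

*Proof of Lemma 2.* The quantile function of $\nu$ is $-M+\operatorname{Leb}\{x\in[-M,M]:F_\nu(x)<u\}$. The distance $W_1$ is the $L^1$ distance between quantile functions. By Fubini's theorem,
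$$W_1(\mathsf S_T\nu',\nu)\le\|F_{\nu'}*K_T-F_\nu\|_1\le\|\nu*E_T\|_1+\|(F_{\nu'}-F_\nu)*K_T\|_1.$$
The first term is at most $\pi/(2T)$. Because $K$ is even, the second equals $\sup_f|\int f_T'\,(F_{\nu'}-F_\nu)|$. Integrate by parts. $\square$

### 7.2 Newton interpolation

Let $\nu,\nu'$ be finite measures and $\Delta=\nu-\nu'$. Call real nodes $t_1,\dots,t_{2k}$, possibly repeated, *admissible* in either of two cases:

- (i) $N=2k-1$, and the nodes carry both measures;
- (ii) $N=2k$, and the nodes come in equal pairs and carry $\nu$.

Write $q_j(u)=\prod_{i\le j}(u-t_i)$. The integral $\int|q_{2k}|\,d(\nu+\nu')$ vanishes in case (i) and equals $|\Delta(q_N)|$ in case (ii).

**Lemma 6.** *Suppose the nodes are admissible and $|\Delta(q_j)|\le\rho^NB^j$ for $1\le j\le N$, where $\rho\le1/6$. Let $T_0=N/(6B\rho)$. For every 1-Lipschitz $f$,*
$$\big|\Delta\big(f_{T_0}-f_{T_0}(t_1)\big)\big|\le CB\rho\,2^{-N}.$$

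*Proof.* By (6), divided differences of $f_{T_0}$ of order $j\ge1$ are at most $CT_0^{j-1}/j!$ in absolute value. Newton's formula with remainder therefore bounds the left side by
$$\frac{C\rho^N}{T_0}\sum_{j=1}^N\frac{(T_0B)^j}{j!}.$$
The terms increase because $T_0B\ge N$. So the bound is at most $CNT_0^{-1}(e/6)^N$. $\square$

Smoothing followed by interpolation also appears in [Bui26, Appendix A], with constants depending on $k$.

Under (7), expansion in monomials shows that
$$|\Delta(q)|\le\rho^NB^j\quad\text{for monic $q$ of degree $j\le N$ with all zeros in $[-M,M]$.}\tag{14}$$

*Proof of Proposition 2.* By (14), Lemma 6 and (6), $W_1(\nu,\nu')\le\pi/T_0+Cc\,2^{-N}\le Cc/k$. $\square$

We will also use Newton's formula for the Cauchy kernel, valid for any $m$ nodes:
$$\frac1{z-u}=\sum_{j=0}^{m-1}\frac{q_j(u)}{q_{j+1}(z)}+\frac{q_m(u)}{q_m(z)(z-u)}.\tag{15}$$

### 7.3 Proof of the sharp moment comparison theorem

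Lemma 6 controls frequencies up to $N/(6c)$. To reach $N/(2c)$, we bound the Stieltjes transform of $\Delta$ near the real axis. The input is the following growth estimate.

**Lemma 7.** *Let $\nu$ be a compactly supported distribution with at least $m\ge1$ support points. For $a>0$ and $y=\operatorname{Im}z>0$,*
$$\sum_{j<m}\frac{|P_j(z)|^2}{h_j}+\frac{|P_m(z)|^2}{a^{2m}}\ge\frac13\exp\Big(2m\operatorname{arcsinh}\frac y{2a}\Big).$$

*Proof.* Put $h_j^*=h_j$ for $j<m$ and $h_m^*=a^{2m}$. Let $u_j=|P_j(z)|^2/h_j^*>0$ and $S_j=u_0+\dots+u_j$, so that $S_0=1$. By (4),
$$y^2\frac{h_j^*}{h_{j+1}^*}\le\frac{u_j}{S_j}\cdot\frac{u_{j+1}}{S_j},\qquad0\le j<m.$$
Write $S_j=e^{2\theta_j}S_{j-1}$ with $\theta_j>0$, and define $\alpha$ by $2\sinh\alpha=y/a$. Multiplying the $m$ inequalities gives
$$(2\sinh\alpha)^{2m}\le(e^{2\theta_m}-1)\prod_{j=1}^{m-1}(2\sinh\theta_j)^2.$$
By concavity, $\log(2\sinh\theta)\le\log(2\sinh\alpha)+(\theta-\alpha)\coth\alpha$. Also $\frac12\log(e^{2\theta_m}-1)\le\theta_m\coth\alpha$. Taking logarithms and rearranging,
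$$\tfrac12\log S_m=\sum_{j=1}^m\theta_j\ge m\alpha-\big[\alpha-\tanh\alpha\,\log(2\sinh\alpha)\big].$$
The bracket has derivative $-\operatorname{sech}^2\alpha\,\log(2\sinh\alpha)$. Its maximum is therefore $\operatorname{arcsinh}\frac12$, which is less than $\frac12\log3$. $\square$

**Lemma 8.** *In the setting of Proposition 1, let $G(z)=\int(z-u)^{-1}\Delta(du)$. Let $0<\beta\le1/2$, $y=2c\sinh\beta$ and $|x|\le M+2c$. Then*
$$|G(x+iy)|\le\frac{Ck^2}{c\beta^2}\,e^{-N\beta}.$$

*Proof.* Write $z=x+iy$ and $\epsilon=\rho^N$. Since $M\le B/6$ and $c\le B/6$, we have $y\le|z-t|\le B$ for all $t\in[-M,M]$. For any $m\le2k$ nodes in $[-M,M]$, (14), (15) and $\Delta(1)=0$ give
$$|G(z)|\le\frac{(m-1)\epsilon B^{m-1}+y^{-1}\int|q_m|\,d(\nu+\nu')}{|q_m(z)|}.\tag{16}$$
Take $q_m=P_j^2$, where $P_j$ is an orthogonal polynomial of $\nu$ and $j\le k-1$. Since $\nu'(P_j^2)\le h_j+\epsilon B^{2j}$, we get
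$$y|G(z)|\cdot\frac{|P_j(z)|^2}{\max\{h_j,\epsilon B^{2j}\}}\le2k.\tag{17}$$
This also holds for $j=0$, because $y|G(z)|\le2$. We distinguish three cases.

*Case 1: $h_m<\epsilon B^{2m}$ for some $m\le k-1$.* This includes every $\nu$ with fewer than $k$ atoms. Take the least such $m$, which is at least $1$. Put $p=N/(2m)>1$ and $a=c\rho^{p-1}$, so that $a^{2m}=\epsilon B^{2m}$. Concavity of $\log\sinh$ and the inequality $\beta\coth\beta<\log6$ give
$$\sinh(p\beta)\le6^{p-1}\sinh\beta\le\rho^{1-p}\sinh\beta=\frac y{2a}.$$
The sum in Lemma 7 is therefore at least $e^{N\beta}/3$. Summing (17) over $j\le m$ gives $y|G(z)|\le6k^2e^{-N\beta}$.

*Case 2: Case 1 fails and $h_{k-1}\le c^{2k-2}$.* Let $S=\sum_{j<k}|P_j(z)|^2/h_j$. Lemma 7 with $m=k-1$ and $a^{2m}=h_{k-1}$ gives $S\ge e^{(N-1)\beta}/3$. Summing (17) gives $y|G(z)|\le6k^2e^{-(N-1)\beta}$.

The same two arguments apply with $\nu$ and $\nu'$ interchanged.

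*Case 3: neither case applies to either distribution.* Both then have exactly $k$ atoms. By (4) and $|P_{k-1}(z)|^2\le h_{k-1}S$, we have $|P_k(z)|^2\ge y^2h_{k-1}S$. Apply Lemma 7 with $a^{2k-2}=h_{k-1}$, so that $a>c$. It gives
$$h_{k-1}S\ge\frac13\Big(\frac y2+\sqrt{\frac{y^2}4+a^2}\Big)^{2k-2}\ge\frac13(ce^\beta)^{2k-2}.$$
The same lower bound holds for the degree-$k$ orthogonal polynomial $\tilde P_k$ of $\nu'$. The product $P_k\tilde P_k$ vanishes on both supports, so (16) yields
$$|G(z)|\le\frac{Nc^N}{|P_k(z)\tilde P_k(z)|}\le\frac{3Nc}{y^2}\,e^{-(N-1)\beta}.$$

In each case the claim follows from $y\ge2c\beta$. $\square$

*Proof of Proposition 1.* Let $T_0=N/(6c)\le T$. Lemma 6 gives $|\Delta(f_{T_0})|\le Cc\,2^{-N}$. The function $g=f_T-f_{T_0}$ has spectrum in $[-T,T]$, and $\|g\|_\infty\le\pi/T_0$.

Take $\beta=\frac12k^{-1/4}$ and $y=2c\sinh\beta$. Since $G(z)=O(|z|^{-2})$, Cauchy's formula on the strip $|\operatorname{Im}z|\le y$ and (5) give
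$$|\Delta(g)|\le\frac{e^{Ty}}{T_0}\int_{\mathbb R}|G(x+iy)|\,dx.\tag{18}$$

Choose $2k$ nodes in $[-M,M]$ that carry both distributions, and let $d(x)$ be the distance from $x$ to the nodes. The set $\{d\le2c\}$ has measure at most $8kc$. By Lemma 8, it contributes at most $Ck^3\beta^{-2}e^{-N\beta}$ to the integral.

Elsewhere, (14) and (15) give $|G(x+iy)|\le\rho^N\sum_{j=1}^NB^jd(x)^{-j-1}$. This contributes at most
$$4k\rho^N\sum_{j=1}^N\Big(\frac B{2c}\Big)^j\le4kN2^{-N}\le4kNe^{-N\beta}.$$

Finally, $\sinh\beta\le\beta(1+\beta^2/5)$, so
$$N\beta-Ty\ge N\beta\Big(1-\frac{1+k^{-1/2}/20}{1+k^{-1/2}}\Big)\ge\frac{k^{1/4}}5.$$
Thus (18) is at most $Cc\,k^{5/2}e^{-k^{1/4}/5}\le Cc/k^2$. The two Wasserstein bounds follow from (6) and Lemma 2. $\square$

### 7.4 Proof of Proposition 3

Put $\tau^2=v'-v$, $\lambda=\nu'*\mathcal N(0,\tau^2)$ and $\Delta=\nu-\lambda$. Choose admissible nodes for $(\nu,\lambda)$, using case (i) if $\tau=0$ and case (ii) otherwise. This fixes $N$. Convolution does not increase the Kolmogorov distance, so $\|F_{\Delta*\mathcal N(0,1)}\|_\infty\le\epsilon$.

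**Step 1: moments in a Gaussian window.** For complex $t$, let $\psi_t(x)=\sqrt2\,e^{-x^2/2+2tx-t^2}$, which is the Bargmann kernel up to scaling. Direct integration gives
$$\mathbb E\psi_t(u+Z)=e^{tu-u^2/4},\qquad\|\psi_t'\|_1\le C(1+|t|)e^{|t|^2}.$$
Integrate by parts against $F_{\Delta*\mathcal N(0,1)}$ and apply Cauchy's estimate on $|t|=\sqrt N$. This gives $|\Delta(u^je^{-u^2/4})|\le C^NN^{j/2}\epsilon$ for $j\le N$. The same holds for every translate of $\Delta$.

Now rescale the line by $u\mapsto u/\sqrt N$, keeping the names of the measures and nodes. For each real $x$, the window $w(u)=e^{-N(u-x)^2/4}$ satisfies $|\Delta((u-x)^jw)|\le C^N\epsilon$. Hence
$$|\Delta(wq_j)|\le C^N\epsilon\,\Pi_j\quad(0\le j\le N),\qquad\Pi_j:=\prod_{i\le j}(1+|t_i-x|).\tag{19}$$

**Step 2: moments in a cell.** Since $\int\log^+(1/|u|)\,du=2$, averaging provides points $x_l\in[2l,2l+1]$, $l\in\mathbb Z$, with
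$$\prod_{i\le2k}\min\{1,|x_l-t_i|\}\ge e^{-4k}.$$
These cut points carry no mass. They divide the line into cells of length between $1$ and $3$. We claim that for every cell $I$, and every monic $q$ of degree at most $N$ with zeros in $I$ (including $q=1$),
$$\Big|\int_Iq\,d\Delta\Big|\le\rho^N,\qquad\rho:=C_1\epsilon^{1/N}.\tag{20}$$
Here $C_1\ge1$ is absolute, so the hypothesis on $\epsilon$ ensures $\rho\le1/6$.

Let $x$ be the left endpoint of $I$ and put $\theta=e^{-4k}/2$. Given a real $u$ that is not a cut point, let $\Gamma$ be the boundary of $I\times[-1,1]$ with each vertical side moved by $\theta$ away from $u$. No node is crossed in this move. For $z\in\Gamma$,
$$|z-u|\ge\theta,\qquad\prod_i\min\{1,|z-t_i|\}\ge C^{-N},\qquad1+|t_i-x|\le5+|z-t_i|.$$
It follows that $\Pi_j/|q_j(z)|\le C^N$ for all $j\le2k$. Also $|q(z)/w(z)|\le C^N$. Cauchy's formula and (15) now give
$$\frac{q(u)}{w(u)}\mathbf 1_I(u)=\sum_{j<2k}\alpha_jq_j(u)+\alpha(u)q_{2k}(u),\qquad|\alpha_j|\le\frac{C^N}{\Pi_j},\quad|\alpha(u)|\le\frac{C^N}{\Pi_{2k}}.$$
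The coefficients $\alpha_j=\frac1{2\pi i}\oint_\Gamma q/(wq_{j+1})$ do not depend on $u$.

Multiply by $w$, integrate against $\Delta$, and use (19). The last term vanishes in case (i). In case (ii) it is at most $\sup|\alpha|\cdot|\Delta(wq_N)|$. This proves (20).

**Step 3: the variance.** Suppose $\tau>0$. Some atom of $\nu'$ has weight at least $1/k$. Since $\tau\le1$, this atom is an endpoint of an interval $J$ of length $\tau/2$ inside a cell $I$. On $J$, the rescaled measure $\lambda$ has density at least $C^{-N}/\tau$.

Let $P$ be monic of degree $k$, with zeros in $I$ that include the atoms of $\nu$ in $I$. For every real $t$, the average of $\log|u-t|$ over $J$ is at least $\log(|J|/(2e))$. Jensen's inequality and (20) give
$$\rho^N\ge\int_JP^2\,d\lambda\ge C^{-N}\Big(\frac\tau{4e}\Big)^N.$$
Thus $\tau\le C\rho$, which is the variance bound.

**Step 4: the transport cost.** Let $d=\sqrt{2\log(1/\epsilon)/N}$, so that $1\le d^2\le C/\rho$. Call a point *far* if it is at distance at least $d$ from all atoms of $\nu$ and $\nu'$. At a far point, each of the Gaussian convolutions above changes $F_\nu$ or $F_{\nu'}$ by at most $\epsilon$. Hence $|F_\Delta|\le4\epsilon$ there.

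Every cut point is within $Ckd$ cells of a far cut point. So (20) with $q=1$ gives $|F_\Delta|\le Ckd\rho^N$ at all cut points. The same bound holds throughout any cell without a node, because $F_\Delta$ is monotone there. The points that are not far have total measure at most $4kd$.

It remains to treat the cells that contain a node, of which there are at most $2k$. For such a cell $I$, replace all nodes outside $I$ by one fixed point of $I$. The new nodes are admissible for the restrictions of $\nu$ and $\lambda$ to $I$. By (20), Lemma 6 applies to these restrictions with $B=1$.

Take $f'=\operatorname{sign}F_\Delta$ and integrate by parts on $I$. With (6), this gives
$$\int_I|F_\Delta|\le\frac{C\rho}k(\nu+\lambda)(I)+C\rho2^{-N}+Ckd\rho^N.$$
Adding all contributions, and using $N\ge3$ and $\rho\le1/6$,
$$\int_{|x|\le M/\sqrt N}|F_\Delta|\le\frac{C\rho}k+Ck^2d^2\rho^N+\frac{8M\epsilon}{\sqrt N}\le\frac{C\rho}k+\frac{8M\epsilon}{\sqrt N}.$$
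In the original units, $W_1(\nu',\lambda)\le\tau$. Therefore $W_1(\nu,\nu')\le\tau+C\rho/\sqrt k+8M\epsilon$, which gives both transport bounds. $\square$

### 7.5 Proofs for Sections 4 and 5

*Proof of Lemma 3.* Write $X=U+\sqrt v\,Z$ with $U\sim\nu$. Then
$$\gamma_j(X;v)=\sum_i\binom jiU^{j-i}v^{i/2}H_i(Z).$$
Since $i!\le(N!)^{i/N}$ for $i\le N$, its $L^2$ norm is at most $A^j$.

Call a block *good* if, for every $j\le N$, its average of $\gamma_j(\cdot\,;v)$ is within $\epsilon_0A^j$ of the mean. Since $b\le9n\eta\le n$, Chebyshev's inequality shows that a block is bad with probability at most $2Nb/(n\epsilon_0^2)<1/4$.

By Hoeffding's inequality, more than half the blocks are good with probability at least $1-e^{-b/8}\ge1-\delta$. By (10), each good block satisfies the claimed inequality for all $w$. Hence so does the median. $\square$

*Proof of Lemma 4.* For centered $\mu'$, [WY20, Lemma 9] states that the divergence is at most
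$$e^{\operatorname{Var}(\mu')/2}\sum_{j\ge1}\frac{(m_j(\mu)-m_j(\mu'))^2}{j!}.$$
Using $x^i/i!\le e^x$ with $x=r(N+i)$, the sum is at most
$$\frac{L^2}{N!}\sum_{i\ge0}\binom{N+i}i\frac{(r^2(N+i))^i}{i!}\le\frac{L^2}{N!}\sum_{i\ge0}\binom{N+i}ir^ie^{r(N+i)}=\frac{L^2}{N!}\cdot\frac{e^{rN}}{(1-re^r)^{N+1}}.$$
The claim follows because $r\le1/4$. $\square$

*Proof of Lemma 5.* Let $p=\lceil\sqrt N\rceil$, $m=N+2p$ and $\theta_j=j\pi/m$ for $0\le j\le m$. Let $f$ be piecewise linear with
$$f(\cos\theta_j)=(-1)^j\tan\frac\pi{2m}\,\sin\theta_j.$$
By the sum-to-product formulas, its slopes are $\pm1$.

The functional $g\mapsto\sum_j(-1)^j\sin^{2p}\theta_j\,g(\cos\theta_j)$ annihilates polynomials of degree below $N$, by discrete orthogonality of cosines. So the error $E$ of best uniform approximation of $f$ by such polynomials satisfies
$$E\ge\tan\frac\pi{2m}\cdot\frac{\sum_j\sin^{2p+1}\theta_j}{\sum_j\sin^{2p}\theta_j}\ge\frac\pi{2m}\cdot\frac{\sum_j\sin^{2p+2}\theta_j}{\sum_j\sin^{2p}\theta_j}=\frac\pi{2m}\cdot\frac{2p+1}{2p+2}.$$

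By the alternation theorem, the error of the best approximation takes the values $\pm E$ alternately at $N+1=2k$ points $x_i$. The weights $\prod_{j\ne i}(x_i-x_j)^{-1}$ alternate in sign and annihilate polynomials of degree below $N$. Their normalized positive and negative parts are $k$-atomic distributions with the same first $N-1$ moments. Their integrals of $f$ differ by $2E$. $\square$

### 7.6 Proofs for higher-order mixtures

*Proof of Theorem 4.* We use throughout that $\eta^{1/\ell}=1/\log(1/\eta)$.

*Lower bound.* The quantity $a_N$ in (13) increases with $N$. It tends to $0$ for $N\le\ell$, and to infinity for $N\ge(1+t)\ell$ with fixed $t>0$. So the least $k_*$ with $a_{2k_*-1}\ge M$ satisfies $2k_*\sim\ell$. Apply (13) to the submodel with $\min\{k,k_*\}$ atoms. This gives $(1-o(1))r_1$ if $k<k_*$, and $(1-o(1))\pi M/(2\ell)$ otherwise.

*Upper bound.* For $k\le\ell$, Theorem 1 gives $(1+o(1))r_1$. It remains to attain $(1+o(1))\pi M/(2\ell)$ for arbitrary $\nu$ on $[-M,M]$.

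Run the first two steps of Algorithm 1 with $\lfloor\ell/2\rfloor$ atoms, so that $N\le\ell$ and $N\sim\ell$. Report $\mathsf S_T\bar\nu$ with $T=(N-\sqrt N)/M$. By Lemma 3 and (11), the first $N$ moments of $\Delta=\nu-\bar\nu$ are at most $\omega^N$ in absolute value, where
$$\omega=A(2\epsilon_0)^{1/N}\le\frac{C(M+\sqrt\ell)}{\sqrt{\log(1/\eta)}}\longrightarrow0.$$

By (5) and (6), $g=f_T-f_T(0)$ satisfies $|g(z)|\le C|z|e^{T|\operatorname{Im}z|}$. Bounding $g$ on the ellipse $M\cos(\theta+i\beta)$ shows that its $j$-th Chebyshev coefficient on $[-M,M]$ is at most $CMe^{TM\sinh\beta-j\beta}$, for $0\le\beta\le1$.

With $\beta=N^{-1/4}$, the coefficients with $j>N$ have absolute sum at most $CMN^{1/4}e^{-N^{1/4}/2}$. With $\beta=0$, each remaining coefficient is at most $CM$. The terms with $j\le N$ therefore contribute at most $(C_M\omega)^N$ to $|\Delta(g)|$, where $C_M$ depends only on $M$.

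Hence $\sup_f|\Delta(f_T)|=o(1/N)$, and Lemma 2 gives error $(1+o(1))\pi M/(2\ell)$. $\square$
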